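\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\ex{\mathrm{E}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\RR{\mathbb{R}}
\newcommand\bz{\mathbf{z}}
\newcommand\cT{\mathcal{T}}
\newcommand\cN{\mathcal{N}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Efficient estimation in the accelerated failure time model under cross sectional sampling without stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression analysis of cross sectional durations without follow-up rests on the assumption that onsets have
occurred at a constant rate. It is shown that in the accelerated failure time model this assumption can be
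dropped. Under a mild condition on the design, one cross section identifies the regression parameter, the
baseline distribution, the covariate distribution and, up to a factor, the onset intensity. A single covariate
with a nonzero effect has to take three values, and two do not suffice. Under regularity conditions that involve no
smoothness of the onset intensity, a $\sqrt n$-consistent asymptotically normal estimator of the regression
parameter is constructed. It is efficient whenever the linear predictor has a nonlattice distribution.
\end{abstract}

\section{Introduction}
In the Accelerated Failure Time (AFT) model covariates act on a duration by changing the speed of its clock.
With $T$ the duration and $W$ a $k$-vector of covariates,
\begin{equation}
 T=e^{-\theta^TW}V,
\end{equation}
where $V$ and $W$ are independent. The distribution function $G=1-\bar G$ of $V$ and the distribution $H$ of
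$W$ are unknown, and interest is in $\theta\in\RR^k$.

Under cross sectional sampling one selects individuals whose duration is in progress at time $0$, and records
only the time $X$ since onset and the covariate vector $Z$. Suppose that onsets follow a Poisson process with
intensity $a(x)$ at time $-x$, and that they carry i.i.d.\ marks $(T,W)$; cf.\ Keiding (1991). An onset at
$-x$ can be sampled if and only if $T>x$. So $(X,Z)$ has density
\begin{equation}\label{dens}
 f(x,z)=\frac{a(x)\,\bar G(e^{\theta^Tz}x)}{\mu},\quad x>0,\ z\in\RR^k,
\end{equation}
with respect to $\mathrm dx\dd H(z)$, where $\mu$ is a normalizing constant. The factor $a$ also absorbs any
probability of response that depends on the time since onset only.

The existing theory takes $a$ to be constant. In this stationary case $e^{\theta^TZ}X$ is independent of $Z$, so
the observations follow a scale model again; see Van Es, Klaassen and Oudshoorn (2000) and Keiding et al.\
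(2011). Klaassen, Mokveld and Van Es (2003) used this independence to construct efficient estimators of $\theta$
when $H$ is known or has mean zero. Completely unknown $H$ was treated by Mokveld (2007) and by Roy, Fine and
Kosorok (2019). For applications to time to pregnancy, see Keiding et al.\ (2012).

Stationarity is a strong assumption, and its failure is serious. If $V$ is standard exponential and incidence
grows exponentially, $a(x)=e^{-\gamma x}$, then $X$ given $Z=z$ is exponential with rate
$\gamma+e^{\theta^Tz}$. For large $\gamma$ a regression of $\log X$ on $Z$ finds almost no effect. With
follow-up one can condition on the onset times and use methods for left truncated data, as in Lai and Ying
(1991). Without follow-up such conditioning removes all observed durations. Moreover, without covariates only
the product $a\bar G$ is identifiable. Roy et al.\ (2019, Section 5) pose nonstationary onset as an open
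problem.

This problem is solved here with $a$, $G$ and $H$ all unknown. The starting point is that, for any three
covariate values and $r_j=e^{\theta^Tz_j}$,
\begin{equation}\label{hex0}
 f(xr_3,z_1)\,f(xr_1,z_2)\,f(xr_2,z_3)=f(xr_2,z_1)\,f(xr_3,z_2)\,f(xr_1,z_3).
\end{equation}
Indeed, both sides consist of the three factors $a(xr_j)/\mu$ and the three factors $\bar G(xr_ir_j)$, $i<j$.
No nuisance parameter appears explicitly in \eqref{hex0}. We prove that this identity determines $\theta$,
with no exceptional family of baselines such as the Weibull or the lognormal. We also prove that it carries
all the information about $\theta$, unless $\theta^TW$ is concentrated on a lattice. This yields an efficient
estimator for which neither $a$ nor $G$ has to be estimated.

Model \eqref{dens} may also be read as linear regression under response biased sampling. In that area
Bickel and Ritov (1991) allow an unknown error distribution, but the selection weights are known. The conditional
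likelihoods of Kalbfleisch (1978) and Liang and Qin (2000) remove $a$ and $H$, but not $G$. Chen et al.\ (2017)
allow unknown selection and an unknown error distribution, and estimate the direction of $\theta$ by rank
correlation. As far as we know, neither identifiability nor estimation of $\theta$ itself has been obtained
with all three functions unknown.

Several of our tools are borrowed. The logarithm of \eqref{dens} has the additive form of an age-period-cohort
model (Holford (1983)), with one of the three axes depending on $\theta$. The six points in \eqref{hex0} form
Thomsen's closure figure from web geometry (Blaschke and Bol (1938)), and they play the part of a move in the
sense of Diaconis and Sturmfels (1998). Removing an unknown function by matching its arguments is familiar from Ahn
and Powell (1993). Regularized weighting of infinitely many estimating equations is due to Carrasco and
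Florens (2000).

In Section \ref{model} the model is represented on a logarithmic scale, identifiability is proved, and the
information for $\theta$ is shown to be nonsingular. For the semiparametric notions used there, see Bickel,
Klaassen, Ritov and Wellner (1993) or Van der Vaart (1998, Chapter 25). In Section \ref{estim} identity
\eqref{hex0} is turned into estimating equations, from which first a $\sqrt n$-consistent and then an efficient
estimator is obtained. The main result is Theorem \ref{main}. The proofs of four lemmas are collected in Section
\ref{rest}.

\section{Unknown intensity of the onsets}\label{model}
\subsection{Model representation}
Call $(\theta,G,H,a)$ \emph{admissible} if $G(0)=0$, $\bar G$ is positive everywhere, $H$ is not concentrated on
an affine hyperplane, $a$ is positive and measurable, and $\mu<\infty$. Put
\[
 U=\log X,\quad R=U+\theta^TZ,\quad A(u)=e^ua(e^u),\quad B(v)=\bar G(e^v),\quad b=\log B.
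\]
The observations $O_i=(U_i,Z_i)$, $i=1,\dots,n$, are i.i.d. Their distribution $P$ has density $p=p_\theta$
with respect to $\mathrm du\dd H(z)$, where
\begin{equation}
 p_\eta(u,z)=A(u)B(u+\eta^Tz)/\mu(\eta).
\end{equation}
Throughout, $\theta$ is the true value and $\eta$ a candidate. For a triple $\bz=(z_1,z_2,z_3)$ we write
$t_j=\theta^Tz_j$ and $\tau_j=\eta^Tz_j$, with indices modulo $3$. The term `almost everywhere' refers to
Lebesgue measure for real arguments and to $H$ for covariates. The product
\begin{equation}\label{symm}
 \prod_{j=1}^3p_\eta(y+\tau_{j-1},z_j)=\mu(\eta)^{-3}\prod_jA(y+\tau_j)\prod_{i<j}B(y+\tau_i+\tau_j)
\end{equation}
is symmetric in $z_1,z_2,z_3$, whatever the functions $A$ and $B$. Therefore the equation
\begin{equation}\label{hex}
 \prod_jp(y+\tau_{j-1},z_j)=\prod_jp(y+\tau_{j+1},z_j)\quad\text{for almost all }(y,\bz)
\end{equation}
holds at $\eta=\theta$, which is \eqref{hex0}. It holds trivially at $\eta=0$. Other solutions will be excluded
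by a condition on the support of $H$.
\begin{itemize}
\item[(S)] The support of $H$ contains three distinct collinear points on which $\theta^Tz$ is not constant, or
 it contains points $z$, $z+d_1$, $z+d_2$, $z+d_1+d_2$ with $\theta^Td_1\ne0$ and $\theta^Td_2\neq0$.
\end{itemize}
For instance, it suffices that a covariate with a nonzero effect takes three values while the others are fixed,
or that two binary covariates with nonzero effects are crossed while the others are fixed.

\subsection{Identifiability}
Only one property of the baseline is needed. Let $\nu$ be a probability measure with compact support. The
function $\int b(y+x)\dd\nu(x)$ tends to $0$ as $y\to-\infty$ and to $-\infty$ as $y\to\infty$. So it is not a
polynomial, and in the sense of distributions
\begin{equation}\label{nopol}
 \frac{\mathrm d^r}{\mathrm dy^r}\int b(y+x)\dd\nu(x)\not\equiv0,\quad r=0,1,2,\dots.
\end{equation}
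Write $\Delta_cb=b(\cdot+c)-b$. Taking for $\nu$ a convolution of uniform distributions, we get
\begin{equation}\label{nodiff}
 \Delta_{c_1}\cdots\Delta_{c_r}b\ \text{ is not almost everywhere constant if }c_1\cdots c_r\ne0.
\end{equation}
The next lemma is proved in Section \ref{rest}.

\begin{lemma}\label{roots}
Let $(\theta,G,H,a)$ be admissible and satisfy {\rm(S)}. Then $\eta=0$ and $\eta=\theta$ are the only solutions
of \eqref{hex}.
\end{lemma}

\begin{theorem}\label{ident}
Let $(\theta,G,H,a)$ be admissible.
\begin{itemize}
\item[\rm(i)] If {\rm(S)} holds and the admissible quadruple $(\eta,G_1,H_1,a_1)$ yields the same distribution
 $P$, then $\eta=\theta$, $G_1=G$, $H_1=H$, and $a_1/a$ is almost everywhere constant.
\item[\rm(ii)] If $k=1$ and $\theta\neq0$, then $P$ determines $\theta$ if and only if the support of $H$ has at
 least three points.
\end{itemize}
\end{theorem}
\begin{proof}
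(i) Both $H$ and $H_1$ are equivalent to the distribution of $Z$. Hence, for some function $\gamma$,
\begin{equation}\label{same}
 \log A(u)+b(u+\theta^Tz)=\log A_1(u)+b_1(u+\eta^Tz)+\gamma(z)\quad\text{a.e.}
\end{equation}
By \eqref{symm}, $\eta$ solves \eqref{hex}, so $\eta\in\{0,\theta\}$. Choose $z_1,z_2$ with $t_1\ne t_2$ at which
\eqref{same} holds for almost all $u$, and subtract the two equations. If $\eta=0$, then
$\Delta_{t_2-t_1}b$ is constant, contrary to \eqref{nodiff}. So $\eta=\theta$, and $\Delta_{t_2-t_1}(b-b_1)$ is
constant, everywhere by right continuity. Since $b-b_1$ tends to $0$ at $-\infty$, the constant is $0$. Thus
$b-b_1$ is periodic, and hence zero. Now \eqref{same} forces $A_1/A$ and $\gamma$ to be constant, and so $H_1=H$.

(ii) Three points give (S). If the support is $\{z_1,z_2\}$, put
\[
 B_1(v)=B(v+t_1/2)\,B(v+t_2/2),\qquad A_1(u)=A(u)/B\big(u+(t_1+t_2)/2\big).
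\]
Then $A_1(u)B_1(u+t_j/2)=A(u)B(u+t_j)$ for $j=1,2$. So $\theta/2$ is compatible with $P$ as well.
\end{proof}

Thus a single cross section determines the whole history of the incidence up to a factor. In particular,
stationarity is a refutable hypothesis within the AFT model.

\subsection{The information for $\theta$}\label{infosec}
From now on the model $\mathcal P$ consists of the distributions of all admissible quadruples that satisfy (S) and
\begin{itemize}
\item[(C1)] $G$ has a density $g$ and a finite mean,
\item[(C2)] $\int_0^\infty v^2g^2(v)/\bar G(v)\dd v<\infty$,
\item[(C3)] $H$ has compact support,
\item[(C4)] $a$ is bounded, and bounded away from zero on compact subsets of $(0,\infty)$.
\end{itemize}
Conditions (C1) and (C2) are those of Klaassen et al.\ (2003). Condition (C4) admits exponential growth,
seasonal patterns and jumps, and $a$ need not be continuous at any point. We write $PF=\int F\dd P$ and
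$\|\cdot\|$ for the norm of $L_2(P)$. Constants $C$ may depend on $P$.

Since $A(u)\le Ce^u$ and $e^vB(v)\le\ex V$, the densities $p_\eta$ are bounded, locally uniformly in $\eta$. By
(C1) and (C2), the function $S(v)=e^{v/2}B^{1/2}(v)$ and its derivative $S(1+b')/2$ are square integrable. So
$t\mapsto e^{-t/2}S(\cdot+t)$ is continuously differentiable as a map into $L_2(\RR)$. We have
$A(u)B(u+t)=a(e^u)e^{-t}S^2(u+t)$, and $a$ and $Z$ are bounded. Consequently
\begin{equation}\label{dqm}
 \xi_\eta:=2\big(\sqrt{p_\eta/p}-1\big)\quad\text{satisfies}\quad
 \|\xi_\eta-(\eta-\theta)^T\dot l\|=o(|\eta-\theta|),
\end{equation}
with score function $\dot l=Zb'(R)-\ex Zb'(R)$.

Let $\cT$ be the closure in $L_2(P)$ of the set of sums
\[
 \alpha(U)+\beta(R)+\gamma(Z),\qquad\alpha,\beta,\gamma\text{ bounded and measurable}.
\]
Consider paths, indexed by $\epsilon\downarrow0$, that replace $\theta$ by $\theta+\epsilon s$ and multiply $A$,
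$B$ and $\mathrm dH$ by $e^{\epsilon\alpha}$, $e^{\epsilon\beta}$ and a normalized version of
$e^{\epsilon\gamma}$. If in addition $\beta$ is Lipschitz and nonincreasing with $\beta(-\infty)=0$, such a path
stays in $\mathcal P$ for small $\epsilon$. Its score is $s^T\dot l+\alpha(U)+\beta(R)+\gamma(Z)$ minus its mean.
These scores form a convex cone. Differences of such functions $\beta$ include all smooth functions with compact
support. Therefore the nuisance scores and the constants have closed linear span $\cT$.

\begin{definition}
The efficient score function is $l^*=\dot l-\Pi(\dot l\,|\,\cT)$, where $\Pi$ denotes componentwise projection,
and the information is $I=Pl^*l^{*T}$. An estimator $\hat\theta_n$ is efficient at $P$ if
\[
 \hat\theta_n=\theta+\frac1n\sum_{i=1}^nI^{-1}l^*(O_i)+o_P(n^{-1/2}).
\]
\end{definition}
The convolution theorem and the local asymptotic minimax theorem hold for convex tangent cones; see Van der
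Vaart (1998, Theorems 25.20 and 25.21). So the limit distribution of any regular estimator is a convolution of
$N(0,I^{-1})$ with another distribution, and no estimator has a smaller local asymptotic minimax risk for
subconvex loss than the risk of $N(0,I^{-1})$.

The projection on $\cT$ is not explicit. We study it through the linearization of \eqref{hex}. Define
\begin{equation}
 \partial F(y,\bz)=\sum_{j=1}^3\big\{F(y+t_{j-1},z_j)-F(y+t_{j+1},z_j)\big\}
\end{equation}
and $\cN=\{F\in L_2(P):\partial F=0\text{ a.e.}\}$. Passing to almost everywhere convergent subsequences shows
that $\cN$ is closed. It contains $\cT$, because $\partial$ annihilates functions of $u$, of $u+\theta^Tz$, and
of $z$. Let $\cN_0$ consist of the bounded $F\in\cN$ that are Lipschitz in $u$, uniformly in $z$. Recall that
$\theta^TW$ is \emph{nonlattice} if there is no $\omega\ne0$ for which $\exp(i\omega\theta^TW)$ is almost surely
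constant. The following lemma, proved in Section \ref{rest}, is the reason why \eqref{hex0} loses no information.

\begin{lemma}\label{dense}
For every $P\in\mathcal P$ the set $\cN_0$ is dense in $\cN$. If $\theta^TW$ is nonlattice, then $\cN=\cT$.
\end{lemma}

Put
\begin{equation}\label{lcirc}
 l^\circ=\dot l-\Pi(\dot l\,|\,\cN),\qquad J=Pl^\circ l^{\circ T}.
\end{equation}

\begin{theorem}\label{info}
For every $P\in\mathcal P$ the matrix $J$ is nonsingular and $I\ge J$. If $\theta^TW$ is nonlattice, then
$l^*=l^\circ$ and $I=J$.
\end{theorem}
\begin{proof}
In view of $\cT\subset\cN$ and Lemma \ref{dense}, we only have to show that $s^T\dot l\in\cN$ implies $s=0$. The
map $\bz\mapsto\partial(s^T\dot l)(\cdot,\bz)$ is continuous into the locally integrable functions. So it
vanishes for all triples from the support of $H$. For the triple $(z,z+d_1,z+d_2)$ this reads, after a shift of $y$,
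\begin{equation}\label{lin}
 (s^Td_1)\,\Delta_{-\theta^Td_2}b'=(s^Td_2)\,\Delta_{-\theta^Td_1}b'.
\end{equation}

In the first case of (S) we have $d_2=\lambda d_1$ with $\lambda\notin\{0,1\}$ and $c=-\theta^Td_1\ne0$. The
operator $\Delta_{\lambda c}-\lambda\Delta_c$ is $\lambda(\lambda-1)c^2$ times a second divided difference. By the
Hermite--Genocchi formula, a second divided difference is half the average of the second derivative with respect
to a compactly supported probability measure. So $(\Delta_{\lambda c}-\lambda\Delta_c)b'\ne0$ by \eqref{nopol},
and $s^Td_1=0$.

In the second case apply \eqref{lin} also to the triple $(z+d_1,z,z+d_1+d_2)$, that is, with $-d_1$ in place of
$d_1$. Adding the two equations gives $(s^Td_2)\Delta_{\theta^Td_1}\Delta_{-\theta^Td_1}b'=0$. By \eqref{nodiff}
we obtain $s^Td_2=0$, and then $s^Td_1=0$ from \eqref{lin}.

In either case keep $z$ and $d_1$, and let $z+d_2$ run through the support. Then \eqref{lin} and \eqref{nodiff}
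give $s^Td_2=0$. These vectors $d_2$ span $\RR^k$.
\end{proof}

It is natural to ask what is lost by not assuming stationarity when it does hold. If $a$ is known to be constant
and $H$ is unknown, the information is $I_0=\Sigma_Z\,\ex\zeta^2$, where $\zeta=1+b'(R)$ and $\Sigma_Z$ is the
covariance matrix of $Z$; see Roy et al.\ (2019, (2.12)).

\begin{proposition}
Let $P\in\mathcal P$ have constant $a$, and let $\ex(Z\,|\,\theta^TZ)$ be affine in $\theta^TZ$. Then
$I^{-1}=I_0^{-1}+c\,\theta\theta^T$ for some $c\ge0$. Hence the information bound for $\theta/|\theta|$ is the
same as when stationarity is known.
\end{proposition}
\begin{proof}
Now $R$ and $Z$ are independent, $\ex\zeta=0$, and $\dot l-(Z-\ex Z)\zeta$ has components in $\cT$. The vector
$\{Z-\ex(Z|\theta^TZ)\}\zeta$ is orthogonal to functions of $Z$ and to functions of $(R,\theta^TZ)$, hence to
$\cT$. The remaining part of $(Z-\ex Z)\zeta$ is a scalar random variable times $\Sigma_Z\theta$. So
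$I=I_0-c_1\Sigma_Z\theta\theta^T\Sigma_Z$ with $c_1\ge0$, and the Sherman--Morrison formula applies. The
derivative of $\theta/|\theta|$ annihilates $\theta$.
\end{proof}

\section{Estimation of the regression parameter}\label{estim}
\subsection{Estimating equations}
Enumerate the functions $\cos(\omega^T(y,\bz))$ and $\sin(\omega^T(y,\bz))$, $\omega\in\mathbb Q^{1+3k}$.
Antisymmetrize the $m$th function by averaging it, with signs, over the six permutations of $z_1,z_2,z_3$, and
multiply it by $2^{-m}$. Call the result $\phi_m$. By uniqueness of Fourier transforms, an integrable function
$Q$ satisfies
\begin{equation}\label{determ}
 \iint\phi_mQ\dd y\dd H^3=0\ \text{ for all }m
 \quad\Longleftrightarrow\quad Q\text{ has antisymmetrization }0\text{ a.e.}
\end{equation}
Let $\phi=(\phi_1,\phi_2,\dots)$ and $\phi^{(n)}=(\phi_1,\dots,\phi_n)^T$. We regard $\RR^n$ as a subspace of
$\ell_2$, with norm $|\cdot|$. Then $|\phi|\le1$, and $\phi^{(n)}\to\phi$ uniformly.

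Take $h=n^{-2/3}$. For $o_j=(u_j,z_j)$ define
\begin{equation}
 \kappa_\eta(o_1,o_2,o_3)=h^{-3}\int\phi^{(n)}(y,\bz)\prod_{j=1}^3
 \mathbf 1\{|u_j-\eta^Tz_{j-1}-y|\le h/2\}\dd y.
\end{equation}
This kernel is invariant under cyclic permutations of its arguments. It selects triples of individuals whose
durations nearly agree once each has been rescaled with the covariates of the preceding individual. Put
\begin{equation}
 \hat\psi_i(\eta)=\frac3{(n-1)(n-2)}\sum_{i',i''}\kappa_\eta(O_i,O_{i'},O_{i''}),\qquad
 M_n(\eta)=\frac1{3n}\sum_{i=1}^n\hat\psi_i(\eta),
\end{equation}
where the first sum is over all ordered pairs such that $i,i',i''$ are distinct. Thus $M_n(\eta)$ is a
$U$-statistic of order three, and $\hat\psi_i(\eta)$ estimates the value at $O_i$ of its projection
\[
 \psi_{n,\eta}(o)=3\,\ex\kappa_\eta(o,O_2,O_3).
\]
Let $\mathbb P_n$ be the empirical distribution. The next two lemmas hold for every $P\in\mathcal P$ and are
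proved in Section \ref{rest}.

\begin{lemma}\label{stoch}
Uniformly in $\eta\in\RR^k$ and $n\ge3$, we have $|\psi_{n,\eta}|\le C$ and
\begin{align}
 \ex|M_n(\eta)-\ex M_n(\eta)|^q&\le C_q\,n^{-q/2},\quad q=2,4,\dots,\label{mom}\\
 \ex|M_n(\eta)-\ex M_n(\eta)-(\mathbb P_n-P)\psi_{n,\eta}|^2&\le Cn^{-4/3},\label{hoef}\\
 \ex|\hat\psi_i(\eta)-\psi_{n,\eta}(O_i)|^2&\le Cn^{-1/3}.\label{jack}
\end{align}
\end{lemma}

\begin{lemma}\label{means}
\begin{itemize}
\item[\rm(i)] Uniformly for $\eta$ in a neighborhood of $\theta$, and for each $F\in\cN_0$,
\begin{align}
 \ex M_n(\eta)&=-P(\psi_{n,\eta}\xi_\eta)+O(h+|\eta-\theta|^2),\label{drift}\\
 P(\psi_{n,\eta}F)&=O(h+|\eta-\theta|).\label{orth}
\end{align}
\item[\rm(ii)] There is a bounded $\ell_2$-valued function $\psi$ such that $P|\psi_{n,\eta_n}-\psi|^2\to0$
 whenever $\eta_n\to\theta$. The closed linear span of its coordinates is $\cN^\perp$.
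\item[\rm(iii)] If $\eta_n\to\eta\notin\{0,\theta\}$, then $\ex M_n(\eta_n)$ has a nonzero limit in $\ell_2$.
\end{itemize}
\end{lemma}

The function $A$ cancels exactly in the proof of (i). This is why the bias at $\eta=\theta$ is $O(h)$, however
rough the onset intensity may be.

\subsection{Existence of an efficient estimator of $\theta$}
Let the preliminary estimator $\tilde\theta_n$ minimize
\begin{equation}\label{prelim}
 |M_n(\eta)|+n^{-1/4}\big(|\eta|+|\eta|^{-1}\big),\qquad\eta\in n^{-1/2}\mathbb Z^k\setminus\{0\},
\end{equation}
with ties broken by a fixed rule. The penalty keeps the minimizer away from infinity and from the trivial root
$0$. Put $\eta_0=\tilde\theta_n$ and $\eta_j=\eta_0+n^{-1/4}\mathbf e_j$, where $\mathbf e_1,\dots,\mathbf e_k$
are the unit vectors. Let $\hat\Gamma$ be the matrix with columns $-n^{1/4}M_n(\eta_j)$, $j=1,\dots,k$, and define
\begin{align*}
 \hat\Omega&=\frac1n\sum_{i=1}^n\hat\psi_i(\eta_0)\hat\psi_i(\eta_0)^T,&
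 \hat\rho&=\frac1{\log n}+\sum_{j=1}^k\Big(\frac1n\sum_{i=1}^n|\hat\psi_i(\eta_j)-\hat\psi_i(\eta_0)|^2\Big)^{1/2},\\
 \hat D&=(\hat\Omega+\hat\rho\,\mathrm{Id})^{-1}\hat\Gamma,&\hat J&=\hat D^T\hat\Gamma.
\end{align*}
The sum in $\hat\rho$ adapts the amount of regularization to the unknown roughness of $a$. The estimator is
\begin{equation}\label{est}
 \hat\theta_n=\tilde\theta_n+\hat J^{-1}\hat D^TM_n(\tilde\theta_n),
\end{equation}
with $\hat\theta_n=\tilde\theta_n$ if $\hat J$ is singular.

\begin{theorem}\label{main}
Let $(\theta,G,H,a)$ be admissible and satisfy {\rm(S)} and {\rm(C1)--(C4)}. Then, with $l^\circ$ and $J$ as in
\eqref{lcirc},
\begin{equation}\label{aslin}
 \hat\theta_n=\theta+\frac1n\sum_{i=1}^nJ^{-1}l^\circ(O_i)+o_P(n^{-1/2}),\qquad\hat J=J+o_P(1).
\end{equation}
In particular $\hat\theta_n$ is regular, and $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to
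$N(0,J^{-1})$. If $\theta^TW$ is nonlattice, then $\hat\theta_n$ is efficient.
\end{theorem}

The preliminary estimator is dealt with first.

\begin{lemma}\label{rootn}
Under the conditions of Theorem \ref{main}, $\tilde\theta_n=\theta+O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
At a grid point nearest to $\theta$ we have $M_n=O_P(n^{-1/2})$, by \eqref{mom} and \eqref{drift}. Compare the
values of \eqref{prelim} at this point and at $\tilde\theta_n$. With probability tending to one,
$\tilde\theta_n$ lies in the compact set
\[
 K=\{\eta\neq0:|\eta|+|\eta|^{-1}\le|\theta|+|\theta|^{-1}+1\}.
\]
Since $|\eta|+|\eta|^{-1}$ is Lipschitz on $K$, the same comparison gives
\begin{equation}\label{upper}
 |M_n(\tilde\theta_n)|\le O_P(n^{-1/2})+Cn^{-1/4}|\tilde\theta_n-\theta|.
\end{equation}

By \eqref{dqm} and Lemma \ref{means}(i),(ii), as $n\to\infty$ and $\eta\to\theta$,
\[
 \ex M_n(\eta)=-P(\psi\dot l^T)(\eta-\theta)+o(|\eta-\theta|)+O(h).
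\]
The linear map $P(\psi\dot l^T)$ is injective, by Lemma \ref{means}(ii) and Theorem \ref{info}. Outside a
neighborhood of $\theta$ we use Lemma \ref{means}(iii) and compactness. Together these yield a $c>0$ such that,
for large $n$,
\[
 |\ex M_n(\eta)|\ge2c|\eta-\theta|-Ch,\quad\eta\in K.
\]
Fix an even $q>k$ and let $L\ge1$. By \eqref{mom}, the probability that
$|M_n(\eta)-\ex M_n(\eta)|>c|\eta-\theta|$ at some grid point with $\sqrt n|\eta-\theta|\ge L$ is at most
\[
 C\sum(\sqrt n|\eta-\theta|)^{-q}\le CL^{k-q},
\]
the sum being over those grid points. Outside this event, and for $\tilde\theta_n\in K$, either
$\sqrt n|\tilde\theta_n-\theta|<L$ or $|M_n(\tilde\theta_n)|\ge c|\tilde\theta_n-\theta|-Ch$. Since $L$ is
arbitrary, \eqref{upper} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The number of grid points within distance $Ln^{-1/2}$ of $\theta$ is bounded in $n$. By Lemma \ref{rootn} it
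therefore suffices to prove \eqref{aslin} with $\tilde\theta_n$ replaced by an arbitrary deterministic sequence
$\eta_0=\theta+O(n^{-1/2})$. This is Le Cam's discretization argument. Write $\psi_n=\psi_{n,\eta_0}$.

\emph{Step 1: deterministic weights.} Put
\[
 \Gamma_n=\ex\hat\Gamma,\qquad\Omega_n=P\psi_n\psi_n^T,\qquad
 \rho_n=\frac1{\log n}+\sum_{j=1}^k\big(P|\psi_{n,\eta_j}-\psi_n|^2\big)^{1/2},
\]
and $D_n=(\Omega_n+\rho_n\mathrm{Id})^{-1}\Gamma_n$. By Lemma \ref{means}(ii), $\rho_n\to0$. Let $l_n$ be the
vector with components $l_{nj}=n^{1/4}\xi_{\eta_j}$. Then $l_n\to\dot l$ in $L_2(P)$ by \eqref{dqm}. From
\eqref{drift} and the Cauchy--Schwarz inequality we get
\begin{equation}\label{gam}
 \Gamma_n=P(\psi_nl_n^T)+E_n,\qquad|E_n|=O(\rho_n).
\end{equation}
Here matrices carry the Frobenius norm. In particular $|\Gamma_n|=O(1)$.

By \eqref{mom}, $|\hat\Gamma-\Gamma_n|=O_P(n^{-1/4})$. By \eqref{jack}, boundedness of $\psi_{n,\eta}$ and
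Chebyshev's inequality, $|\hat\Omega-\Omega_n|$ and $|\hat\rho-\rho_n|$ are $O_P(n^{-1/6})$. The inverses in
$\hat D$ and $D_n$ have operator norm at most $\log n$. Hence
\[
 |D_n|=O(\log n),\qquad|\hat D-D_n|=O_P(n^{-1/6}\log^2n).
\]
Put $g_n=D_n^T\psi_n$. Using \eqref{hoef}, \eqref{drift} and $M_n(\eta_0)=O_P(n^{-1/2})$, we arrive at
\begin{equation}\label{reduce}
\begin{split}
 \hat J&=D_n^T\Gamma_n+o_P(1),\\
 \hat D^TM_n(\eta_0)&=(\mathbb P_n-P)g_n-P(g_n\xi_{\eta_0})+o_P(n^{-1/2}).
\end{split}
\end{equation}

\emph{Step 2: $g_n\to l^\circ$ in $L_2(P)$.} Fix $j$, and let $D_{nj}$ and $E_{nj}$ be the $j$th columns of $D_n$
and $E_n$. By \eqref{gam}, $D_{nj}$ minimizes
\[
 x\mapsto\|l_{nj}-x^T\psi_n\|^2+\rho_n|x|^2-2x^TE_{nj}.
\]
The last two terms together are at least $\rho_n|x|^2/2-2|E_{nj}|^2/\rho_n$, and $|E_{nj}|^2/\rho_n\to0$. For a
fixed $x$ with finitely many nonzero coordinates, the criterion tends to $\|\dot l_j-x^T\psi\|^2$. By Lemma
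\ref{means}(ii) the infimum of these limits is $\|\pi_j\|^2$, where $\pi_j=\Pi(\dot l_j|\cN)$. So $g_{nj}$ is
bounded in $L_2(P)$, and
\begin{equation}\label{limsup}
 \limsup_{n\to\infty}\big\{\|\dot l_j-g_{nj}\|^2+\tfrac12\rho_n|D_{nj}|^2\big\}\le\|\pi_j\|^2.
\end{equation}
For $F\in\cN_0$, \eqref{orth} gives $P(g_{nj}F)=O(n^{-1/2}\log n)$. As $\cN_0$ is dense in $\cN$, it follows that
$P(g_{nj}\pi_j)\to0$. Therefore
\[
 \|\dot l_j-g_{nj}\|^2=\|\pi_j\|^2+\|l_j^\circ-g_{nj}\|^2+o(1).
\]
With \eqref{limsup} this shows that $\|g_{nj}-l_j^\circ\|\to0$ and $\rho_n|D_{nj}|^2\to0$.

\emph{Step 3: conclusion.} By \eqref{gam} and Step 2,
\[
 D_n^T\Gamma_n=P(g_nl_n^T)+O(\rho_n|D_n|)\to P(l^\circ\dot l^T)=J.
\]
Likewise $P(g_n\xi_{\eta_0})=J(\eta_0-\theta)+o(n^{-1/2})$. Furthermore $Pl^\circ=0$, because $\cN$ contains the
constants. So Chebyshev's inequality gives $(\mathbb P_n-P)g_n=\mathbb P_nl^\circ+o_P(n^{-1/2})$. Substitution in
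\eqref{reduce} and \eqref{est} yields \eqref{aslin}. Since $l^\circ\perp\cT$ and $P(l^\circ\dot l^T)=J$, Le Cam's
third lemma gives regularity along the paths of Section \ref{infosec}. The last assertion follows from Theorem
\ref{info}.
\end{proof}

The nonlattice condition holds whenever the distribution of $\theta^TW$ is not discrete. For $k\ge2$ and any $H$
it holds for Lebesgue almost every $\theta$, since otherwise $\theta^Td_1$ and $\theta^Td_2$ are rationally
dependent for two fixed linearly independent differences $d_1,d_2$ of support points. In the lattice case, for
example with one covariate at three equally spaced levels, Theorem \ref{main} gives asymptotic normality and valid
confidence ellipsoids, but efficiency is not claimed. All limits are for fixed $P$. In particular, no uniformity
is claimed near $\theta=0$, where $a$ and $\bar G$ cannot be separated.

\section{Remaining proofs}\label{rest}
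\begin{proof}[\bf Proof of Lemma \ref{roots}]
The factors $A$ cancel in \eqref{hex}, which becomes
\begin{equation}\label{six}
 \sum_jb(y+t_j+\tau_{j-1})=\sum_jb(y+t_j+\tau_{j+1}).
\end{equation}
Translation is continuous on the locally integrable functions. So \eqref{six} holds, for almost all $y$, for
every triple from the support of $H$. For the triple $(z,z+d_1,z+d_2)$ it may be written as
\begin{equation}\label{dd}
 \Delta_{\theta^Td_2}\Delta_{\eta^Td_1}b=\Delta_{\theta^Td_1}\Delta_{\eta^Td_2}b.
\end{equation}
We first show that there are support points $z$ and $z+d_1$ with
\begin{equation}\label{edge}
 \theta^Td_1\ne0,\qquad\eta^Td_1=\lambda\,\theta^Td_1,\qquad\lambda\in\{0,1\}.
\end{equation}

Consider three collinear points as in (S). Then the $t_j$ are distinct, and $\tau_j-\lambda t_j$ is constant in
$j$ for some real $\lambda$. Equation \eqref{six} says that $\sum_jb(\cdot+x_j)=\sum_jb(\cdot+\tilde x_j)$, where
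$x_j=t_j+\lambda t_{j-1}$ and $\tilde x_j=t_j+\lambda t_{j+1}$. These two triples have the same sum and the same
sum of squares, whereas
\[
 \sum_jx_j^3-\sum_j\tilde x_j^3=3\lambda(1-\lambda)(t_2-t_1)(t_3-t_1)(t_3-t_2).
\]
Suppose $\lambda\notin\{0,1\}$, and let $q(x)=\prod_j(x-x_j)$. By Newton's identities,
$\prod_j(x-\tilde x_j)=q(x)-c$ with $c\ne0$. Both $0$ and $c$ lie between the local minimum and the local maximum
of $q$. So for $\sigma$ strictly between $0$ and $c$ the equation $q=\sigma$ has three distinct real roots
$r_j(\sigma)$. For a smooth function $\chi$,
\[
 \frac{\mathrm d}{\mathrm d\sigma}\sum_j\chi(r_j(\sigma))=\sum_j\frac{\chi'(r_j)}{q'(r_j)}
 =\frac12\int\chi'''\dd\nu_\sigma,
\]
because the middle expression is the second divided difference of $\chi'$ at the roots. Here $\nu_\sigma$ is a
probability measure on their convex hull. Integration over $\sigma$ gives
\[
 \sum_j\chi(\tilde x_j)-\sum_j\chi(x_j)=\frac c2\int\chi'''\dd\nu
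\]
for a compactly supported probability measure $\nu$ that does not depend on $\chi$. (This representation also
follows from the Harish-Chandra--Itzykson--Zuber formula for $3\times3$ matrices.) It is an identity between
compactly supported distributions, and may be convolved with $b$. So the third derivative of
$\int b(y+x)\dd\nu(x)$ vanishes, contrary to \eqref{nopol}. This proves \eqref{edge}.

In the second case of (S), let $F$ denote the two equal sides of \eqref{dd}. Apply \eqref{dd} also to the triple
$(z+d_1,z,z+d_1+d_2)$. Since $\Delta_{-c}b=-(\Delta_cb)(\cdot-c)$, this gives
$F(\cdot-\eta^Td_1)=F(\cdot-\theta^Td_1)$, that is,
\[
 \Delta_{(\eta-\theta)^Td_1}\Delta_{\theta^Td_2}\Delta_{\eta^Td_1}b=0.
\]
Now \eqref{edge} follows from \eqref{nodiff}.

Finally, with $z$ and $d_1$ as in \eqref{edge}, let $z+d_2$ be any support point. Both for $\lambda=0$ and for
$\lambda=1$, equation \eqref{dd} reduces to $\Delta_{\theta^Td_1}\Delta_{(\eta-\lambda\theta)^Td_2}b=0$. So
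$(\eta-\lambda\theta)^Td_2=0$ by \eqref{nodiff}. These vectors $d_2$ span $\RR^k$, whence $\eta=\lambda\theta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{dense}]
Approximation of $\alpha$ and $\beta$ by bounded Lipschitz functions shows that $\cT$ lies in the closure of
$\cN_0$. Let $F\in\cN$. By (C3) and (C4), $p$ is bounded away from zero when $u$ is restricted to a compact
interval. So $F$ is square integrable for $\mathrm du\dd H$ on such a strip. By Fubini's theorem we can fix
$z_1,z_2$ with $\delta=t_2-t_1>0$ such that $F(\cdot,z_1)$ and $F(\cdot,z_2)$ are locally square integrable and
$\partial F(y,z_1,z_2,z)=0$ for almost all $(y,z)$.

Define $\beta$ recursively, starting from $\beta=0$ on $[0,\delta)$, and then $\alpha$, by
\[
 \beta(u+t_2)-\beta(u+t_1)=F(u,z_2)-F(u,z_1),\qquad\alpha(u)=F(u,z_1)-\beta(u+t_1).
\]
Both functions are locally square integrable. Put
\[
 F_1(u,z)=\alpha(u)+\beta(u+\theta^Tz),\qquad F_2=F-F_1.
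\]
Then $\partial F_2=\partial F$, and $F_2$ vanishes at $z=z_1$ and at $z=z_2$. Consequently
\[
 0=\partial F_2(y,z_1,z_2,z)=F_2(y+t_2,z)-F_2(y+t_1,z)\quad\text{a.e.}
\]
So $F_2$ has period $\delta$ in $u$. As it is square integrable for $\mathrm du\dd H$ over one period, it has a
Fourier expansion
\begin{equation}\label{four}
 F_2(u,z)=\sum_{\omega\in(2\pi/\delta)\mathbb Z}c_\omega(z)e^{i\omega u},\qquad c_\omega\in L_2(H).
\end{equation}
Since $A(u)\le Ce^u$, $B$ is monotone and $z$ is bounded,
\[
 \sum_{m\in\mathbb Z}p(u+m\delta,z)\le C\int e^vB(v)\dd v<\infty.
\]
Hence $F_2\in L_2(P)$, and \eqref{four} converges in $L_2(P)$.

It follows that $F_1\in L_2(P)$, although $\alpha(U)$ and $\beta(R)$ separately need not be. Let $\alpha_L$ and
$\beta_L$ be their truncations at $\pm L$. Truncation is odd and a contraction, so
$|\alpha_L(U)+\beta_L(R)|\le|F_1|$. Dominated convergence gives $F_1\in\cT$.

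Taking Fourier coefficients with respect to $y$ in $\partial F_2=0$, now for a general triple, yields
\begin{equation}\label{mode}
 \sum_jc_\omega(z_j)\big(e^{i\omega t_{j-1}}-e^{i\omega t_{j+1}}\big)=0\quad\text{for almost all }\bz.
\end{equation}
If $e^{i\omega\theta^TW}$ is not almost surely constant, we can fix the first two points of the triple so that
$e^{i\omega t_1}\ne e^{i\omega t_2}$ and \eqref{mode} holds for almost all $z_3$. Solving for $c_\omega(z_3)$ gives
$c_\omega(z)=c_1+c_2e^{i\omega\theta^Tz}$ a.e., with constants $c_1,c_2$. The corresponding term of \eqref{four} is
$c_1e^{i\omega U}+c_2e^{i\omega R}$, and its real part lies in $\cT$. The term with $\omega=0$ is a function of $Z$
and lies in $\cT$ too. In the nonlattice case there are no other terms, so $F\in\cT$.

If $e^{i\omega\theta^TW}$ is almost surely constant, then $\partial$ annihilates $c(z)e^{i\omega u}$ for every
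function $c$. Truncating $c_\omega$ shows that the real part of this term lies in the closure of $\cN_0$. So in all
cases $F$ lies in that closure.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{stoch}]
Integrating $\kappa_\eta$ over $u_2$, $u_3$ and then $y$ gives $|\psi_{n,\eta}|\le3\sup p^2$. Next,
$|\kappa_\eta|\le h^{-2}$, and $\kappa_\eta$ vanishes unless each difference $u_i-u_j$ lies within $h$ of a number
determined by $\bz$. Given the covariates, the $U_i$ are independent. Their conditional densities are uniformly
bounded, because $p$ is bounded and $\int p(u,z)\dd u$ is bounded away from zero on the support of $H$. It follows
that $\ex|\kappa_\eta|^2\le Ch^{-2}$. Moreover,
\[
 |\ex\kappa_\eta(o_1,o_2,O_3)|\le Ch^{-1}\int\mathbf 1\{|u_1-\tau_3-u_2+\tau_1|\le h\}\dd H(z_3),
\]
so Jensen's inequality gives $\ex|\ex(\kappa_\eta|O_1,O_2)|^2\le Ch^{-1}$. The same holds for the other two pairs,
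by cyclic invariance. By Hoeffding's decomposition the left side of \eqref{hoef} is at most
$C(n^{-2}h^{-1}+n^{-3}h^{-2})$. Applied conditionally on $O_i$, the decomposition bounds the left side of
\eqref{jack} by $C(n^{-1}h^{-1}+n^{-2}h^{-2})$. With $h=n^{-2/3}$ both inequalities follow.

By Minkowski's inequality and $|\phi_m|\le2^{-m}$, it suffices to prove \eqref{mom} for a single test function
bounded by one. Expand the $q$th power as a sum over families of $q$ index triples. A term has expectation zero if
one of its triples is disjoint from all the others. For any other family, join two indices if they occur in a
common triple. The resulting graph has $v$ vertices and $c\le q/2$ components. Its rank $r=v-c$ is at most $2q$.

A subfamily of $q_1$ triples has rank $r_1\ge r-2(q-q_1)$, since adding a triple raises the rank by at most two.
Condition on the covariates and integrate out the $U_i$ along a spanning forest of the subfamily. Each of its $r_1$
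edges contributes a factor $Ch$. So the product of the corresponding $|\kappa_\eta|$ has expectation at most
\[
 C_qh^{r_1-2q_1}\le C_qh^{r-2q}.
\]
As $|\ex\kappa_\eta|\le C$, the same bound holds for the expected product of the $q$ centered kernels. The number
of intersection patterns depends on $q$ only. Each pattern occurs at most $n^v$ times, and so contributes at most
\[
 C_q\,n^{v-3q}h^{r-2q}=C_q\,n^{c-q}(nh)^{r-2q}\le C_q\,n^{-q/2}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{means}]
For a function $f$ of $u$ or of $(u,z)$, let $f^h$ be its average over $[u-h/2,u+h/2]$. Let $\|\cdot\|_r$ be the
norm of $L_r(\mathrm du\dd H)$, which averaging does not increase. The form
\[
 L_\eta(f_1,f_2,f_3)=\iint\phi^{(n)}(y,\bz)\prod_jf_j(y+\tau_{j-1},z_j)\dd y\dd H^3(\bz)
\]
is cyclically invariant, and H\"older's inequality gives
\begin{equation}\label{hold}
 |L_\eta(f_1,f_2,f_3)|\le\min\big\{\|f_1\|_1\|f_2\|_\infty,\ \|f_1\|_2\|f_2\|_2\big\}\,\|f_3\|_\infty.
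\end{equation}
By Fubini's theorem,
\begin{equation}\label{forms}
 \ex M_n(\eta)=L_\eta(p^h,p^h,p^h),\qquad\iint\psi_{n,\eta}f\dd u\dd H=3L_\eta(f^h,p^h,p^h).
\end{equation}

(i) The function $q_\eta(u,z)=A^h(u)B(u+\eta^Tz)/\mu(\eta)$ is bounded. Since $B$ is monotone,
$\int e^u|B(u+x)-B(u)|\dd u=|e^{-x}-1|\,\ex V$. Together with $A(u)\le Ce^u$ this gives
\begin{equation}\label{qeta}
 \|p_\eta^h-q_\eta\|_1\le Ch.
\end{equation}
By \eqref{symm} with $A^h$ in place of $A$, the product $Q_\eta=\prod_jq_\eta(y+\tau_{j-1},z_j)$ is symmetric in
$z_1,z_2,z_3$. So $L_\eta(q_\eta,q_\eta,q_\eta)=0$, and by \eqref{hold},
$L_\eta(p_\eta^h,p_\eta^h,p_\eta^h)=O(h)$.

Put $f=p_\eta-p=p(\xi_\eta+\xi_\eta^2/4)$. By \eqref{dqm} and boundedness of the densities, $\|f\|_1$ and
$\|f\|_2$ are $O(|\eta-\theta|)$, and $\|f\|_\infty\le C$. Expansion of the trilinear form, with \eqref{hold} and
\eqref{forms}, gives
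\[
 L_\eta(p_\eta^h,p_\eta^h,p_\eta^h)=\ex M_n(\eta)+P\{\psi_{n,\eta}(\xi_\eta+\xi_\eta^2/4)\}+O(|\eta-\theta|^2).
\]
Since $\psi_{n,\eta}$ is bounded, this proves \eqref{drift}.

Let $F\in\cN_0$. By \eqref{qeta} and the Lipschitz property, $\|p^h-q_\eta\|_1$ and $\|(pF)^h-q_\eta F\|_1$ are
$O(h+|\eta-\theta|)$. Up to an error of this order, $P(\psi_{n,\eta}F)$ therefore equals
\[
 3L_\eta(q_\eta F,q_\eta,q_\eta)=\iint\phi^{(n)}Q_\eta\sum_jF(y+\tau_{j-1},z_j)\dd y\dd H^3.
\]
Replacing $\tau_{j-1}$ by $t_{j-1}$ inside $F$ costs another $O(|\eta-\theta|)$. After this replacement the sum is
symmetric, because $\partial F=0$, and the integral vanishes. This proves \eqref{orth}.

(ii) The value $\psi_{n,\eta}(u,z_1)$ is obtained by averaging
\[
 3\,\phi^{(n)}(y,\bz)\,p^h(y+\tau_1,z_2)\,p^h(y+\tau_2,z_3)
\]
over $|y-u+\tau_3|\le h/2$ and integrating over $z_2$ and $z_3$. In $L_1(\RR)$ translation is continuous and local
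averages converge. Furthermore, $p$ and $\int p(u,z)\dd u$ are bounded. So for $\eta_n\to\theta$, dominated
convergence in $\bz$ shows that $\psi_{n,\eta_n}$ converges in $L_1(\mathrm du\dd H)$ to
\[
 \psi(u,z_1)=3\iint\phi(u-t_3,\bz)\,p(u-t_3+t_1,z_2)\,p(u-t_3+t_2,z_3)\dd H(z_2)\dd H(z_3).
\]
By boundedness it converges in $L_2(P)$ as well. The function $Q=\prod_jp(y+t_{j-1},z_j)$ is positive and
symmetric. For $F\in L_2(P)$ we obtain
\[
 P(\psi F)=\iint\phi\,Q\sum_jF(y+t_{j-1},z_j)\dd y\dd H^3=\frac12\iint\phi\,Q\,\partial F\dd y\dd H^3.
\]
Here $Q\,\partial F$ is antisymmetric, and it is integrable because $p$ is bounded. By \eqref{determ},
$P(\psi F)=0$ if and only if $F\in\cN$.

(iii) The same continuity argument gives
\[
 \ex M_n(\eta_n)\to\iint\phi(y,\bz)\prod_jp(y+\tau_{j-1},z_j)\dd y\dd H^3.
\]
The antisymmetrization of this product is half the difference of the two sides of \eqref{hex}. By \eqref{determ}
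and Lemma \ref{roots}, the limit is nonzero for $\eta\notin\{0,\theta\}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Ahn, H. and Powell, J.L. (1993). Semiparametric estimation of censored selection models with a
nonparametric selection mechanism. \emph{J. Econometrics} 58, 3--29.
\item Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation
for Semiparametric Models}. Johns Hopkins University Press.
\item Bickel, P.J. and Ritov, Y. (1991). Large sample theory of estimation in biased sampling regression models I.
\emph{Ann. Statist.} 19, 797--816.
\item Blaschke, W. and Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions.
\emph{Econometric Theory} 16, 797--834.
\item Chen, K., Lin, Y., Yao, Y. and Zhou, C. (2017). Regression analysis with response-selective sampling.
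\emph{Statist. Sinica} 27, 1699--1714.
\item Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions.
\emph{Ann. Statist.} 26, 363--397.
\item Holford, T.R. (1983). The estimation of age, period and cohort effects for vital rates. \emph{Biometrics}
39, 311--324.
\item Kalbfleisch, J.D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73,
167--170.
\item Keiding, N. (1991). Age-specific incidence and prevalence: a statistical perspective. \emph{J. Roy. Statist.
Soc. A} 154, 371--412.
\item Keiding, N., Fine, J.P., Hansen, O.H. and Slama, R. (2011). Accelerated failure time regression for backward
recurrence times and current durations. \emph{Statist. Probab. Lett.} 81, 724--729.
\item Keiding, N., Hansen, O.K.H., S{\o}rensen, D.N. and Slama, R. (2012). The current duration approach to
estimating time to pregnancy. \emph{Scand. J. Statist.} 39, 185--204.
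\item Klaassen, C.A.J., Mokveld, P.J. and Van Es, B. (2003). Efficient estimation in the accelerated failure time
model under cross sectional sampling. arXiv:math/0305234.
\item Lai, T.L. and Ying, Z. (1991). Rank regression methods for left-truncated and right-censored data.
\emph{Ann. Statist.} 19, 531--556.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise
pseudolikelihood approach. \emph{J. Roy. Statist. Soc. B} 62, 773--786.
\item Mokveld, P.J. (2007). \emph{The Accelerated Failure Time Model under Cross Sectional Sampling Schemes}.
Ph.D. thesis, University of Amsterdam.
\item Roy, P., Fine, J.P. and Kosorok, M.R. (2019). Efficient estimation of accelerated lifetime models under
length-biased sampling. arXiv:1904.02624.
\item Van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Van Es, B., Klaassen, C.A.J. and Oudshoorn, K. (2000). Survival analysis under cross-sectional sampling:
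length bias and multiplicative censoring. \emph{J. Statist. Plann. Inference} 91, 295--312.
\end{list}
\end{document}
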